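\documentclass[preprint]{elsarticle}

\usepackage{hyperref}
\usepackage{amsmath,amssymb,amsthm}

\journal{}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\begin{frontmatter}

\title{Local implementation of zero-determinant strategies enforcing several linear relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zero-determinant strategies allow one player of a repeated game to impose linear relations on long-run averages.
For finite games without discounting, Ueda showed that one such relation can always be implemented by nearest-neighbor transitions, once the actions are suitably ordered.
We determine what replaces this theorem for $d$ independent relations.
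First, for a player with $L>d$ actions, the number of directed transitions between distinct actions that a zero-determinant strategy needs in the worst case is exactly $2L-2$, $3L-3$, $6L-12$ and $L(L-1)$ for $d=1$, $d=2$, $d=3$ and $d\geq 4$, respectively.
Second, when the allowed transitions are prescribed and include repeating an action, we give a necessary and sufficient condition for implementation if $d=1$, and show that the problem is complete for the existential theory of the reals if $d=2$.
Third, with unbounded memory, the relations of every zero-determinant strategy can be enforced by nearest-neighbor transitions, with an error $O(T^{-1/2})$ in the average over $T$ rounds.
For each $d\geq 2$, there are games in which this rate is optimal and finite memory does not suffice.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}
Press and Dyson \cite{PreDys2012} found that a player of the repeated prisoner's dilemma can impose a linear relation on the two long-run payoffs while remembering only one round.
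Strategies with this ability are known as zero-determinant (ZD) strategies.
They include extortionate and generous ones \cite{PreDys2012,StePlo2013}, they work against opponents with arbitrary memory \cite{Aki2016}, and they have counterparts in games with many players \cite{HWTN2014} or with general action spaces \cite{McAHau2016}.

For a single relation, the theory is well developed.
The finite games admitting a ZD strategy have been characterized \cite{Ued2022}.
In discounted games, whatever single relation can be enforced with arbitrary memory can be enforced by mixing two fixed mixed actions \cite{DimMcA2025}.
In stochastic games with deterministic transitions, feedback between two modes is as powerful as any pure strategy \cite{Ued2026b}.
A player with more than two actions may also enforce several relations at once \cite{UedTan2020,CheLi2023}, but much less is known about how simple such a strategy can be.

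Our starting point is a theorem of Ueda \cite{Ued2023} on players who cannot jump freely between actions.
It states that, if a ZD strategy for one relation exists, the actions can be arranged on a line so that moves between neighbors suffice.
This theorem concerns one relation, one type of graph, and an ordering chosen by the designer.
Here we remove these three restrictions, staying with finite games without discounting.

Our main result (Theorem \ref{thm:sparse}) gives the exact worst-case number of transitions needed for $d$ independent relations.
This number is linear in the number of actions for $d\leq 3$, whereas for $d\geq 4$ there are games in which no transition can be spared.
Jumps of length at most three suffice for $d=2$, and no fixed length suffices for all games with $d\geq 3$.
We then let the graph of allowed transitions be given in advance, with repetition of an action always allowed.
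For $d=1$, implementation is possible exactly when certain disjoint paths exist (Theorem \ref{thm:graph}), while for $d=2$ the question is complete for the existential theory of the reals (Theorem \ref{thm:hard}).
Finally, we recover one-dimensional implementation for every $d$ and every ordering by using unbounded memory, and find its optimal worst-case accuracy (Theorem \ref{thm:line}).
This follows from a formula for the best guaranteed growth rate of the error on any strongly connected graph (Theorem \ref{thm:depth}), which adapts ideas from the theory of vector addition systems \cite{BCKNV2017,AjdKuc2021}.

Section \ref{sec:preliminaries} fixes the setting.
Sections \ref{sec:sparse}, \ref{sec:graph} and \ref{sec:memory} treat the number of transitions, prescribed graphs and unbounded memory, in this order.
Section \ref{sec:discussion} compares the results with earlier work, and Section \ref{sec:conclusion} lists what remains open.

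\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Repeated games}
A game with finitely many players and actions is repeated infinitely often, with perfect monitoring and no discounting.
All players may use arbitrary behavior strategies.
We fix a player $j$, write $A=\{1,\dots,L\}$ for her action set, and write $Y$ for the set of action profiles of the other players.
The outcome of round $t$ is $(a^{(t)},y^{(t)})\in A\times Y$.

The quantity to be controlled is a map $B:A\times Y\to\R^d$.
Throughout, its $d$ components are assumed to be linearly independent, which means that its values span $\R^d$.
Typically, each component is an affine combination of the payoffs.
Every $B$ arises in this way, since we may add $d$ passive players whose payoffs are the components of $B$.
We put
\begin{align}
 X_T &:= \sum_{t=1}^T B\left(a^{(t)},y^{(t)}\right),
\end{align}
and say that a strategy of player $j$ \emph{controls} $B$ if $\E[X_T]/T\to 0$ whatever strategies the others use.
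The Euclidean norm is denoted by $|\cdot|$, the standard basis by $e_1,\dots,e_d$, and the set of non-negative linear combinations by $\cone$.

\subsection{Zero-determinant strategies}
A memory-one strategy is given by the probability $T_j(b|a,y)$ of choosing $b$ after the outcome $(a,y)$, together with an initial distribution.

\begin{definition}
\label{def:ZD}
A memory-one strategy is a \emph{ZD strategy controlling $B$} if there is a map $\psi:A\to\R^d$ such that
\begin{align}
 \sum_{b\in A}T_j(b|a,y)\psi(b)-\psi(a) &= B(a,y) \quad (\forall a\in A,\ \forall y\in Y).
 \label{eq:ZD}
\end{align}
\end{definition}

For $d=1$ this is the definition of Ref.~\cite{Ued2023}.
For general $d$ it says that one strategy is a ZD strategy for every component of $B$, as in Ref.~\cite{UedTan2020}.
Summation of Eq.~(\ref{eq:ZD}) over time gives
\begin{align}
 \E[X_T] &= \E\left[\psi\left(a^{(T+1)}\right)\right]-\E\left[\psi\left(a^{(1)}\right)\right],
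 \label{eq:telescope}
\end{align}
so that $\E[X_T]$ is bounded uniformly in $T$ and in the strategies of the others \cite{Aki2016,Ued2026a}.
Moreover, the differences $\psi(b)-\psi(a)$ must span $\R^d$, and hence $L\geq d+1$.

For $d=1$, we define
\begin{align}
 A^+ &:= \{a : B(a,y)\geq 0\ \ \forall y\}, & A^- &:= \{a : B(a,y)\leq 0\ \ \forall y\}.
\end{align}

\begin{proposition}[\cite{Ued2022}]
\label{prop:existence}
For $d=1$, a ZD strategy controlling $B$ exists if and only if there are distinct actions $\overline{a}\in A^+$ and $\underline{a}\in A^-$.
\end{proposition}

\subsection{Transition graphs}
A \emph{transition graph} $\Gamma$ is a directed graph on $A$ with a loop at every vertex.
A strategy is \emph{on $\Gamma$} if, after any history ending with the own action $a$, it chooses only actions $b$ such that $a\to b$ is an arc.
The \emph{size} of $\Gamma$ is the number of its arcs other than loops.
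Its \emph{range} is the largest value of $|a-b|$ over the arcs, minimized over all relabelings of the actions by $1,\dots,L$.
The \emph{line} has the arcs $a\to b$ with $|a-b|\leq 1$.
The theorem which we improve reads as follows.

\begin{proposition}[{\cite[Theorem 1]{Ued2023}}]
\label{prop:Ueda}
For $d=1$, if a ZD strategy controlling $B$ exists, then, after a relabeling of the actions, there is one on the line.
\end{proposition}

We will use a geometric form of Definition \ref{def:ZD}.

\begin{lemma}
\label{lem:cone}
A ZD strategy on $\Gamma$ controlling $B$ exists if and only if some $\psi:A\to\R^d$ satisfies
\begin{align}
 B(a,y) &\in \cone\{\psi(b)-\psi(a) : a\to b \text{ in } \Gamma\} \quad (\forall a,\ \forall y).
 \label{eq:cone}
\end{align}
\end{lemma}

\begin{proof}
Eq.~(\ref{eq:ZD}) implies Eq.~(\ref{eq:cone}) because $\sum_b T_j(b|a,y)=1$.
Conversely, write $B(a,y)=\sum_{b\neq a}\rho(b|a,y)(\psi(b)-\psi(a))$ with $\rho\geq 0$ supported on the arcs.
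Take $M$ larger than all the sums $\sum_{b\neq a}\rho(b|a,y)$, set $T_j(b|a,y)=\rho(b|a,y)/M$ for $b\neq a$, and give the remaining probability to $a$.
Then Eq.~(\ref{eq:ZD}) holds with $M\psi$ in place of $\psi$.
\end{proof}

\section{Realization of ZD strategies by few transitions}
\label{sec:sparse}

\subsection{Main result}
Let $L\geq d+1$.
We define $m(d,L)$ as the smallest number with the following property: in every finite game where player $j$ has $L$ actions, every $B$ with $d$ components that is controlled by some ZD strategy is also controlled by a ZD strategy on a graph of size at most $m(d,L)$.
We define $r(d,L)$ in the same way, with the range in place of the size.
Proposition \ref{prop:Ueda} is the statement $r(1,L)=1$.

\begin{theorem}
\label{thm:sparse}
For all $d\geq 1$ and $L\geq d+1$, the following table holds.
\begin{center}
\begin{tabular}{c|c|c}
 $d$ & $m(d,L)$ & $r(d,L)$ \\ \hline
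 $1$ & $2L-2$ & $1$ \\
 $2$ & $3L-3$ & $\min\{3,L-1\}$ \\
 $3$ & $6L-12$ & between $L/2$ and $L/2+16\sqrt{L}+3$ \\
 $\geq 4$ & $L(L-1)$ & $L-1$
\end{tabular}
\end{center}
For each $B$ controlled by a ZD strategy, one graph meets the upper bounds on the size and on the range simultaneously.
\end{theorem}

The lower bounds come from the following two-player games.
Let $P\subset\R^d$ be a $d$-dimensional polytope with vertices $v_1,\dots,v_n$, where $n\leq L$, and let $v_{n+1},\dots,v_L$ be interior points of $P$.
The \emph{imitation game of $P$} has $Y=\{1,\dots,n\}$ and
\begin{align}
 B(a,y) &:= v_y-v_a.
 \label{eq:imitation}
\end{align}
Tit-for-Tat, $T_j(b|a,y)=\delta_{b,y}$, satisfies Eq.~(\ref{eq:ZD}) with $\psi(a)=v_a$.
In Section \ref{subsec:imitation} we show, independently of Theorem \ref{thm:sparse}, that
\begin{itemize}
 \item[($*$)] if $d\geq 2$ and a ZD strategy on $\Gamma$ controls the quantity (\ref{eq:imitation}), then $\Gamma$ contains $a\to b$ and $b\to a$ for every edge $[v_a,v_b]$ of $P$.
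\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
\emph{Upper bounds.}
The case $d=1$ is Proposition \ref{prop:Ueda}, and the case $d\geq 4$ is trivial.
Let $d\in\{2,3\}$ and let $\psi$ satisfy Eq.~(\ref{eq:ZD}).
The polytope $P=\conv\psi(A)$ has dimension $d$.
For each of its $n\geq d+1$ vertices, we select one action mapped to that vertex, and call the selected actions \emph{extreme}.

If $a$ is extreme, then $B(a,y)\in\cone(P-\psi(a))$.
This cone is generated by the edges of $P$ at $\psi(a)$ \cite[Lemma 3.6]{Zie1995}.
Thus Eq.~(\ref{eq:cone}) holds at all extreme actions if we join them in both directions along the edges of $P$.
These conditions no longer involve the other actions, so we are free to redefine $\psi$ there.
To each non-extreme action $a$ we give arcs to $d+1$ actions whose positions are already fixed and affinely independent, and we let $\psi(a)$ be the centroid of these positions.
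The cone in Eq.~(\ref{eq:cone}) is then all of $\R^d$.
By Lemma \ref{lem:cone}, we obtain a ZD strategy on a graph of size
\begin{align}
 2f+(d+1)(L-n),
\end{align}
where $f$ is the number of edges of $P$.
For $d=2$ we have $f=n$, and the size is $3L-n\leq 3L-3$.
For $d=3$, Euler's formula gives $f\leq 3n-6$, and the size is at most $4L+2n-12\leq 6L-12$.

It remains to choose the arcs of the non-extreme actions so that the range is small.
For $d=2$, we label the extreme actions by $1,\dots,n$ in the cyclic order $1,3,5,\dots,6,4,2$ around the polygon.
Adjacent vertices then have labels differing by at most two.
Each $a>n$ receives arcs to $a-1$, $a-2$ and $a-3$.
The positions of these three actions are affinely independent by induction, because this is true of any three vertices of a convex polygon, and of two vertices of a triangle together with its centroid.
Hence the range is at most three, and it is trivially at most $L-1$.

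For $d=3$, all non-extreme actions receive arcs to the same four affinely independent extreme actions.
Without these arcs, the underlying graph on $A$ is planar.
The separator theorem of Lipton and Tarjan \cite{LipTar1979}, in its bisection form, splits the vertices of a planar graph of order $L$ into sets $A_1,A_0,A_2$ with no edge between $A_1$ and $A_2$, where $|A_1|,|A_2|\leq L/2$ and $|A_0|\leq 2\sqrt{2L}/(1-\sqrt{2/3})<16\sqrt{L}$.
We move the four special actions into $A_0$ and list the actions in the order $A_1,A_0,A_2$.
Every arc lies within $A_1\cup A_0$ or within $A_0\cup A_2$, so the range is at most $L/2+16\sqrt{L}+3$.

\emph{Lower bounds.}
In an imitation game, the vectors $B(a,y)$ with a fixed $a>n$ generate $\R^d$ as a cone.
No $d$ vectors do so, and therefore Lemma \ref{lem:cone} requires at least $d+1$ arcs from $a$ to other actions.

For $d=1$, let $P$ be a segment.
Its two endpoints need one arc each, so the size is at least $2+2(L-2)=2L-2$ and the range is at least one.

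For $d=2$, let $P$ be a triangle.
By ($*$), the size is at least $6+3(L-3)=3L-3$, and the range is at least two.
Suppose that some labeling has range two.
The first and the last action have at most two arcs to other actions, so both are vertices of the triangle.
They are adjacent by ($*$), which forces $L=3$.

For $d\geq 3$, we take the cyclic polytope \cite{Zie1995}, with $n=L$ and
\begin{align}
 v_a &= \left(a,a^2,\dots,a^d\right).
 \label{eq:moment}
\end{align}
It has dimension $d$ by the Vandermonde determinant.
A polynomial in $x$ of degree at most $d$ is an affine function of $v_x$.
Thus $(x-a)^2$ shows that every $v_a$ is a vertex, and $[v_a,v_b]$ is an edge whenever such a polynomial vanishes at $a$ and $b$ and is positive on the rest of $A$.
For $d\geq 4$, the polynomial $(x-a)^2(x-b)^2$ shows that all pairs are edges, so ($*$) forces the complete graph.
For $d=3$, the polynomials
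\begin{align}
 (x-1)(x-a)^2, \qquad (L-x)(x-a)^2, \qquad (x-a)(x-a-1)
\end{align}
give the $2L-3$ pairs containing $1$ or $L$ and the $L-3$ further pairs $\{a,a+1\}$.
Hence the size is at least $2(3L-6)$.
Two actions are adjacent to all the others.
If they receive the labels $p<q$, the range is at least $\max\{L-p,q-1\}\geq L/2$.
\end{proof}

The change at $d=4$ reflects the classical fact that four is the first dimension in which a polytope with arbitrarily many vertices can have a complete graph.

\subsection{Imitation games}
\label{subsec:imitation}
We now prove ($*$) in a stronger form, which is not restricted to ZD strategies.
By a \emph{finite automaton} we mean a strategy with finitely many internal states, possibly hidden from the other players.
Its action is drawn from a distribution depending on the state, and its next state is drawn from a distribution depending on the state and the outcome of the round.

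\begin{proposition}
\label{prop:edge}
Consider the imitation game of $P$ with $d\geq 2$, and let $[v_a,v_b]$ be an edge of $P$.
There is $\delta>0$ such that the following holds for every behavior strategy which never plays $b$ immediately after $a$.
\begin{enumerate}[(i)]
 \item For every $T$, there is a fixed sequence of actions of the opponent against which
 \begin{align}
  \left|\E[X_T]\right| &\geq \frac{\delta}{8}\left(\sqrt{T/2}-1\right).
  \label{eq:sqrt}
 \end{align}
 \item If the strategy is a finite automaton, it does not control $B$.
\end{enumerate}
\end{proposition}

\begin{proof}
The two vertices and the edge are proper faces of $P$.
Hence there are unit vectors $u_a,u_b,u$ and $\delta>0$ such that $u\cdot v_a=u\cdot v_b$ and
\begin{align}
 u_a\cdot(v_a-v_c) &\geq \delta \quad (c\neq a), \nonumber\\
 u_b\cdot(v_b-v_c) &\geq \delta \quad (c\neq b), \nonumber\\
 u\cdot(v_a-v_c) &\geq \delta \quad (c\neq a,b).
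\end{align}
For $\ell\geq 1$, let the \emph{$\ell$-block sequence} alternate between $\ell$ rounds of $a$ and $\ell$ rounds of $b$, starting with $a$.
Suppose that, against this sequence, the following condition holds:
\begin{itemize}
 \item[(H)] for each block completed by time $T$, player $j$ uses the action of that block at least once during it, with probability at least $3/4$.
\end{itemize}
Then, in an $a$-block and the following $b$-block, she plays $a$ and later $b$ with probability at least $1/2$.
In that event she plays some $c\neq a,b$ in between.
We have $u\cdot B\geq 0$ in every round and $u\cdot B\geq\delta$ when such a $c$ is played.
Thus (H) implies
\begin{align}
 u\cdot\E[X_T] &\geq \frac{\delta}{2}\left\lfloor\frac{T}{2\ell}\right\rfloor.
 \label{eq:detour}
\end{align}

(i) Let $R$ be the maximum of $|\E[X_T]|$ over fixed sequences.
We claim that $|\E[X_t]|\leq R$ for all fixed sequences and all $t\leq T$.
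Indeed, put $x=\E[X_t]$, and after round $t$ let the opponent repeat an action $y$ maximizing $x\cdot v_y$.
Then $x\cdot B\geq 0$ in all later rounds, so $|x|^2\leq x\cdot\E[X_T]\leq|x|R$.

Take $\ell=\lfloor 8R/\delta\rfloor+1$.
By the claim, the expected sum of $B$ over a block has norm at most $2R$.
During an $a$-block, $u_a\cdot B$ is non-negative, and it is at least $\delta$ unless player $j$ plays $a$.
The probability that she avoids $a$ throughout the block is therefore at most $2R/(\delta\ell)<1/4$.
The same holds for $b$, so (H) is satisfied.
Now Eq.~(\ref{eq:detour}) gives $T<2\ell(2R/\delta+1)\leq 2(8R/\delta+1)^2$, which yields Eq.~(\ref{eq:sqrt}).

(ii) Suppose that the automaton controls $B$.
Call a state reachable if it has positive probability after some finite sequence of actions of the opponent.
From a reachable state, against constant $a$, the automaton eventually plays $a$ with probability one.
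Otherwise, the finite sequence followed by constant $a$ would give $\liminf_T u_a\cdot\E[X_T]/T>0$.
The same holds for $b$.
Since there are finitely many states, there is one $\ell$ such that both waiting times are at most $\ell$ with probability at least $3/4$, from every reachable state.
Then (H) holds for all $T$, and Eq.~(\ref{eq:detour}) contradicts $\E[X_T]/T\to 0$.
\end{proof}

Statement ($*$) follows from part (i) and Eq.~(\ref{eq:telescope}).
For the choice (\ref{eq:moment}), we may regard actions as donation levels.
Controlling $B$ then means equalizing the first $d$ moments of the donations of the two players, in the spirit of the moment equalities of Tit-for-Tat found in Ref.~\cite{Ued2021}.
A ZD strategy can match the means by changing the donation one unit at a time.
To match four moments with finite memory, the player must be able to jump from every level to every other level.

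\section{Existence of ZD strategies on a prescribed graph}
\label{sec:graph}

\subsection{Main result}
In applications, the allowed transitions are usually not chosen by the player.
For one relation, we can say exactly which graphs work.
Paths are directed, and may consist of a single vertex.

\begin{theorem}
\label{thm:graph}
Let $d=1$ and let $\Gamma$ be any transition graph.
A ZD strategy on $\Gamma$ controlling $B$ exists if and only if, for every action $a$, there are a path from $a$ to $A^+$ and a path from $a$ to $A^-$ whose only common vertex is $a$.
\end{theorem}

The sufficiency part is an application of the rubber band method of Linial, Lov\'asz and Wigderson \cite{LLW1988}, in the directed form used by Cheriyan and Reif for $s$-$t$ numberings \cite{CheRei1994}.
We include the argument for completeness.

\begin{proof}
Suppose that Eq.~(\ref{eq:cone}) holds.
An action outside $A^-$ has a positive value of $B$, and hence an arc to an action with larger $\psi$.
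Following such arcs from $a$, we reach $A^-$ along a path on which $\psi$ increases strictly.
Similarly, we reach $A^+$ along a path on which $\psi$ decreases strictly.
These paths share only $a$.

Conversely, assume that the paths exist.
We delete the loops, add two absorbing vertices $\alpha$ and $\omega$, and add arcs from all of $A^+$ to $\alpha$ and from all of $A^-$ to $\omega$.
Each action $a$ now has a path to $\alpha$ and a path to $\omega$ which share only $a$.
Let $a'$ and $a''$ be their respective second vertices.

Let $\mathcal{P}$ be the polytope of transition probabilities supported on the arcs of this graph, and let $M_p$ be the restriction of $p\in\mathcal{P}$ to $A\times A$.
If absorption is possible from every action under $p$, then $I-M_p$ is invertible.
In this case, let $\psi_p(b)$ be the probability of absorption at $\omega$ from $b$, so that $\psi_p(\alpha)=0$ and $\psi_p(\omega)=1$.
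By Cramer's rule,
\begin{align}
 g_a(p) &:= \det(I-M_p)\left(\psi_p(a'')-\psi_p(a')\right)
\end{align}
is given by a polynomial in $p$.
Consider the chain which follows the two paths of $a$ deterministically from their vertices other than $a$, and chooses an arc uniformly at all other actions.
Absorption is possible from every action: we follow its own path to $\alpha$ until we first meet a vertex other than $a$ on the two paths of $a$, and continue along that path.
For this chain, $\psi_p(a'')=1$ and $\psi_p(a')=0$.
Hence $g_a$ is not identically zero on $\mathcal{P}$.

It follows that $\prod_a g_a$ is non-zero at some point $p$ of the relative interior of $\mathcal{P}$.
For $\psi=\psi_p$, each value $\psi(a)$ is an average with positive weights of the values at the out-neighbors of $a$, and these values are not all equal.
So $a$ has both a higher and a lower out-neighbor.
If $B(a,y)>0$ for some $y$, there is no arc from $a$ to $\omega$, and a higher out-neighbor cannot be $\alpha$.
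It is therefore an action.
Symmetrically, a lower out-neighbor is an action if $B(a,y)<0$ for some $y$.
This proves Eq.~(\ref{eq:cone}).
\end{proof}

The condition can be tested in polynomial time by $L$ maximum flow computations.
It also identifies the graphs for which no relabeling is ever needed.

\begin{corollary}
\label{cor:universal}
Let $L\geq 3$.
A transition graph $\Gamma$ carries a ZD strategy for every scalar $B$ that admits a ZD strategy, in every finite game with action set $A$, if and only if $\Gamma$ is strongly connected after the deletion of any one vertex.
\end{corollary}

\begin{proof}
Assume the connectivity condition, which implies that $\Gamma$ itself is strongly connected.
Take $\overline{a}$ and $\underline{a}$ from Proposition \ref{prop:existence}.
If $a$ is one of them, we use the trivial path and any path to the other one.
Otherwise, no single vertex other than $a$ meets all paths from $a$ to $\{\overline{a},\underline{a}\}$, and Menger's theorem provides the two paths.
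Conversely, suppose that there is no path from $a$ to $b$ after deleting $c$.
Let $B(c,\cdot)=1$ and $B(b,\cdot)=-1$, and let $B$ take both signs at every other action.
Then $A^+=\{c\}$ and $A^-=\{b\}$.
A ZD strategy exists, but the condition of Theorem \ref{thm:graph} fails at $a$.
\end{proof}

For example, closing the line into a ring makes Proposition \ref{prop:Ueda} valid for every ordering of the actions.

\subsection{Two relations}
The class $\exists\R$ consists of the decision problems reducible in polynomial time to the solvability over $\R$ of systems of polynomial equations and inequalities with integer coefficients.
It contains NP.
We use the following result, which is the point-line dual of the hardness of simple stretchability.

\begin{proposition}[\cite{Mne1988,Sho1991}; see \cite{Mat2014}]
\label{prop:stretch}
The following problem is $\exists\R$-hard.
Given $n\geq 3$ and signs $\sigma_{ikl}\in\{1,-1\}$ for $1\leq i<k<l\leq n$, decide whether there are points $p_1,\dots,p_n\in\R^2$ with strictly increasing first coordinates such that $p_k$ is strictly above the segment $[p_i,p_l]$ when $\sigma_{ikl}=1$, and strictly below it when $\sigma_{ikl}=-1$.
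\end{proposition}

\begin{theorem}
\label{thm:hard}
For $d=2$, given $\Gamma$ and a table of rational values of $B$, it is $\exists\R$-complete to decide whether a ZD strategy on $\Gamma$ controls $B$.
This remains true if $|Y|=2$, $B$ takes values in $\{0,\pm e_1,\pm e_2\}$, $\Gamma$ is strongly connected, and a ZD strategy exists on the complete graph.
\end{theorem}

\begin{proof}
Membership follows because Eq.~(\ref{eq:ZD}) is a quadratic system in $T_j$ and $\psi$.
For hardness, we express the problem of Proposition \ref{prop:stretch} by Eq.~(\ref{eq:cone}), with $Y=\{1,2\}$.
Loops are understood to be present.
A \emph{free} action has $B=0$ and arcs to all actions, so Eq.~(\ref{eq:cone}) imposes nothing at it.

For two existing actions $b,c$ and $v\in\{e_1,e_2\}$, we can impose the constraint
\begin{align}
 \psi(b)-\psi(c) &\in \R v
 \label{eq:align}
\end{align}
as follows.
We add a free action $f$, an action $q$ with arcs to $b$ and $f$, and an action $q'$ with arcs to $c$ and $f$.
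At $q$ and $q'$, we let $B$ equal $v$ for $y=1$ and $-v$ for $y=2$.
A cone with two generators contains both $v$ and $-v$ exactly when the generators are a positive and a negative multiple of $v$.
Hence positions of $f,q,q'$ satisfying Eq.~(\ref{eq:cone}) exist if and only if Eq.~(\ref{eq:align}) holds.
By using both choices of $v$, we can also impose $\psi(b)=\psi(c)$.

We start with free actions $1,\dots,n$ and write $p_i=\psi(i)$.
For each $i<n$, we add an action $z_i$ with $B=e_1$ and one arc, leading to $i+1$, and impose $\psi(z_i)-p_i\in\R e_2$.
These conditions can be met if and only if the first coordinate of $p_{i+1}$ exceeds that of $p_i$.
For each $i<k<l$, we add an action $z_{ikl}$ with $B=-\sigma_{ikl}e_2$ and arcs to $i$ and $l$, and impose $\psi(z_{ikl})=p_k$.
The resulting condition is $-\sigma_{ikl}e_2\in\cone\{p_i-p_k,p_l-p_k\}$.
Given the order of the first coordinates, it says exactly that $p_k$ is strictly on the prescribed side of $[p_i,p_l]$.

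This is a reduction with $O(n^3)$ actions.
Every action has an arc to a free action, so $\Gamma$ is strongly connected.
On the complete graph, Eq.~(\ref{eq:cone}) is solved by placing three free actions at the vertices of a triangle and all other actions in its interior.
\end{proof}

Thus, unless $\mathrm{P}=\exists\R$, Theorem \ref{thm:graph} has no efficiently testable counterpart for two relations.

\section{Realization by one-dimensional strategies with unbounded memory}
\label{sec:memory}

\subsection{Main result}
By Theorem \ref{thm:sparse}, Proposition \ref{prop:Ueda} is false for $d\geq 2$.
The relations can nevertheless be enforced on the line if the player remembers more.

\begin{theorem}
\label{thm:line}
\begin{enumerate}[(i)]
 \item Let $d\geq 1$, and suppose that a ZD strategy controlling $B$ exists.
 On every strongly connected transition graph, and in particular on the line with any ordering of the actions, there is a pure strategy such that $|X_T|\leq C\sqrt{T}$ for all $T$ and all actions of the other players.
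 The constant $C$ depends only on $B$ and the graph.
 \item For all $d\geq 2$ and $L\geq d+1$, there are a quantity $B$ controlled by a ZD strategy and a constant $c>0$ with the following property.
 Under any ordering, for every behavior strategy on the line and every $T\geq 8$, some fixed sequence of actions of the opponent gives $|\E[X_T]|\geq c\sqrt{T}$.
 Moreover, no finite automaton on the line controls this $B$.
\end{enumerate}
\end{theorem}

We derive part (i) from a result which determines the optimal order for each individual game and graph.
An \emph{arena} $H$ is a finite strongly connected directed graph with at least one arc, together with a non-empty finite set of weights $W(a)\subset\R^d$ at each vertex.
The player follows a walk, and at each visited vertex $a$ an opponent selects a weight from $W(a)$.
The sum of the first $t$ weights is again denoted by $X_t$.
A strongly connected transition graph $\Gamma$ and a quantity $B$ define the arena $H(\Gamma,B)$ with $W(a)=\{B(a,y):y\in Y\}$.

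By a cycle we mean a simple directed cycle, possibly a loop.
Let $Z(H)$ be the finite set of sums $\sum_{a\in\gamma}w_a$, where $\gamma$ is a cycle and $w_a\in W(a)$, and let $V(H)$ be its linear span.
We fix $K\geq 1$ which is at least the number of vertices times the largest norm of a weight.
Removing cycles from a walk one at a time leaves a simple path.
Therefore
\begin{align}
 X_t &= z_1+\cdots+z_q+\xi, \qquad |\xi|\leq K,
 \label{eq:decomposition}
\end{align}
where each $z_i\in Z(H)$ is a sum of selected weights around a cycle made of arcs of the walk.

For $\lambda\in V(H)\setminus\{0\}$, let $h_\lambda(a)=\max_{w\in W(a)}\lambda\cdot w$, and let $W_\lambda(a)$ be the set of maximizers.
We give each arc leaving $a$ the cost $h_\lambda(a)$, and write $h_\lambda(\gamma)$ for the total cost of a cycle.
The direction $\lambda$ is \emph{blocking} if $h_\lambda(\gamma)\geq 0$ for all cycles.
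In that case, an arc is \emph{critical} if it lies on a cycle of cost zero.
The critical arcs form vertex-disjoint strongly connected graphs.
Equipped with the weights $W_\lambda$, these graphs are the \emph{$\lambda$-subarenas} of $H$.

Every cycle $\gamma$ of critical arcs has cost zero.
To see this, complete each of its arcs to a cycle of cost zero.
The completing paths join into a closed walk of cost $-h_\lambda(\gamma)$, and closed walks have non-negative cost.
Consequently, for each $\lambda$-subarena $H'$,
\begin{align}
 V(H') &\subseteq V(H)\cap\lambda^\perp \subsetneq V(H).
 \label{eq:drop}
\end{align}
This makes the following recursion well defined.

\begin{definition}
The \emph{depth} of an arena $H$ is
\begin{align}
 k(H) &:= \min_{\lambda\ \mathrm{blocking}}\left(1+\max_{H'}k(H')\right),
 \label{eq:depth}
\end{align}
where $H'$ runs over the $\lambda$-subarenas, $\max\emptyset=0$, and $\min\emptyset=\infty$.
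\end{definition}

By Eq.~(\ref{eq:drop}) and induction, either $1\leq k(H)\leq\dim V(H)$ or $k(H)=\infty$.

\begin{theorem}
\label{thm:depth}
Let $\Gamma$ be a strongly connected transition graph, let $B$ have $d$ real components, and let $k\in\{1,\dots,d\}\cup\{\infty\}$ be the depth of $H(\Gamma,B)$.
There are $C,c>0$ such that the following holds.
\begin{enumerate}[(i)]
 \item Some pure strategy on $\Gamma$ guarantees $|X_T|\leq CT^{1/k}$ for all $T$ and all actions of the other players. For $k=\infty$, this means $|X_T|\leq C$.
 \item If $k<\infty$, then for every behavior strategy on $\Gamma$ and all large $T$, some fixed sequence of actions of the other players gives $\max_{t\leq T}|X_t|\geq cT^{1/k}$ with positive probability.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:line}, given Theorem \ref{thm:depth}]
(i) Let $\lambda$ be blocking, and let $a$ maximize $\lambda\cdot\psi(a)$.
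Eq.~(\ref{eq:ZD}) gives $h_\lambda(a)\leq 0$, so the loop at $a$ is critical.
Thus every blocking direction has a subarena, and $k\geq 2$.

(ii) Take the imitation game of a $d$-dimensional simplex.
Its graph contains a triangle, whereas the line does not.
Hence every ordering omits an edge of the simplex, and Proposition \ref{prop:edge} applies.
\end{proof}

\subsection{Growth of the error}
We prove Theorem \ref{thm:depth} through two lemmas, each by induction on $\dim V(H)$.
In both, $k=k(H)$ and the first vertex of the walk is arbitrary.
We use the convention $R^\infty=\infty$ for $R\geq 1$.

\begin{lemma}
\label{lem:opponent}
If $k<\infty$, there is $C$ such that, for every $R\geq 1$, the opponent has a strategy under which $\max_{t\leq T}|X_t|\leq R$ implies $T\leq CR^k$.
\end{lemma}

\begin{proof}
Take a unit vector $\lambda$ attaining the minimum in Eq.~(\ref{eq:depth}).
All its subarenas have depth at most $k-1$.
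We cut the walk into segments at the non-critical arcs.
A segment is either a walk in one subarena or a single vertex outside all subarenas.
The opponent always selects weights from $W_\lambda$.
At the start of each segment in a subarena, he restarts the strategy for that subarena with radius $2R$.

Suppose that $\max_{t\leq T}|X_t|\leq R$.
The partial sums within a segment have norm at most $2R$, so every segment has length $O(R^{k-1})$.
In Eq.~(\ref{eq:decomposition}), each $\lambda\cdot z_i$ is the cost of a cycle.
These costs are non-negative and add up to at most $R+K$.
A cycle containing a non-critical arc has positive cost, and there are only finitely many cycles in $H$.
Hence only $O(R)$ of the removed cycles contain such an arc, and the walk uses non-critical arcs $O(R)$ times.
There are $O(R)$ segments, and $T=O(R^k)$.
\end{proof}

\begin{lemma}
\label{lem:player}
There is $C$ such that, for every $R\geq 1$, the player has a strategy which guarantees $|X_t|\leq CR$ for all $t\leq R^k$.
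\end{lemma}

\begin{proof}
Write $V=V(H)$ and $Z=Z(H)$.
If $V=\{0\}$, Eq.~(\ref{eq:decomposition}) gives $|X_t|\leq K$.
If $k=1$, we use $|X_t|\leq Kt$.
So assume $V\neq\{0\}$ and $k\geq 2$.
It is enough to treat large $R$, since $C$ can be increased afterwards.

\emph{Step 1: runs.}
For each $\lambda\in V\setminus\{0\}$, we claim that there is $\theta\in(0,1)$ such that, for all large $s$ and from any vertex, the player can perform a \emph{run of size $s$ in direction $\lambda$}.
This is a piece of play with the following properties, where $\Delta$ is the sum of the weights since its start.
\begin{enumerate}[(a)]
 \item $|\Delta|\leq s$ throughout the run.
 \item After an initial simple path, the walk stays in a subgraph whose cycles all satisfy $h_\lambda(\gamma)\leq 0$.
 \item The run is \emph{long}, meaning that it lasts at least $\theta s^{k-1}$ rounds (forever if $k=\infty$), or else it ends with $\lambda\cdot\Delta\leq-\theta s$.
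\end{enumerate}
Put $q=\lfloor s/(8K)\rfloor$.
If $\lambda$ is not blocking, the player walks to a cycle $\gamma$ with $h_\lambda(\gamma)<0$ and goes around it $q$ times.
Then $|\Delta|\leq K+qK$, and at the end $\lambda\cdot\Delta\leq K|\lambda|+qh_\lambda(\gamma)$, as required.

If $\lambda$ is blocking, Eq.~(\ref{eq:depth}) provides a $\lambda$-subarena $H'$ with $k(H')\geq k-1$.
Let $C'$ be its constant from the induction hypothesis, and put $R'=s/(2C')$.
The player walks to $H'$ and uses its strategy with parameter $R'$.
The opponent may \emph{deviate} by selecting a weight $w\notin W_\lambda(a)$.
The player then reports a fixed $w^*\in W_\lambda(a)$ to her strategy instead of $w$.
She stops after $\lfloor (R')^{k-1}\rfloor$ rounds in $H'$ or after $q$ deviations, whichever comes first.
The sum of the reported weights has norm at most $s/2$, so $|\Delta|\leq K+s/2+2Kq\leq s$.
Property (b) holds because the cycles of $H'$ have cost zero.
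If she does not stop because of deviations, the run is long.
Otherwise, note that each deviation has $\lambda\cdot(w-w^*)\leq-\eta$ for a constant $\eta>0$.
By Eqs.~(\ref{eq:decomposition}) and (\ref{eq:drop}), the reported sum has inner product at most $K|\lambda|$ with $\lambda$.
Hence $\lambda\cdot\Delta\leq 2K|\lambda|-\eta q$, and (c) follows.

\emph{Step 2: a norm adapted to the cycles.}
On $V$, define $\|\mu\|=\kappa\sum_{z\in Z}|\mu\cdot z|$, with $\kappa$ so large that $\|\mu\|\geq|\mu|$.
The unit ball of this norm is a polytope.
Let $\Lambda$ be its vertex set, let $n=|\Lambda|$, and put
\begin{align}
 F(x) &:= \max_{\mu\in\Lambda}\mu\cdot x \quad (x\in\R^d).
\end{align}
Then $F$ is a seminorm on $\R^d$ and a norm on $V$.
It satisfies $F(x)\leq|x|$ and $\mu\cdot x\leq\|\mu\|F(x)$ for all $\mu\in V$.

We say that $\mu,\mu'\in\Lambda$ \emph{conflict} if $(\mu\cdot z)(\mu'\cdot z)<0$ for some $z\in Z$.
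In that case $\|(\mu+\mu')/2\|<1$.
Choose $\varepsilon\in(0,1)$ such that this norm is at most $1-\varepsilon$ for all conflicting pairs.
For every $x$, the set
\begin{align}
 \{\mu\in\Lambda : \mu\cdot x>(1-\varepsilon)F(x)\}
 \label{eq:near}
\end{align}
is then free of conflicts.

For a non-empty conflict-free set $S\subseteq\Lambda$, let $\lambda_S=\sum_{\mu\in S}\mu$.
No cancellation occurs in $\lambda_S\cdot z$ for $z\in Z$.
Hence $\|\lambda_S\|=|S|>0$, and $\lambda_S\cdot z\leq 0$ implies $\mu\cdot z\leq 0$ for all $\mu\in S$.
By (b) and Eq.~(\ref{eq:decomposition}), throughout a run in direction $\lambda_S$,
\begin{align}
 \mu\cdot\Delta &\leq 2K \quad (\forall\mu\in S).
 \label{eq:protect}
\end{align}
We fix one $\theta$ which is valid for the finitely many directions $\lambda_S$.

\emph{Step 3: the strategy.}
Put $g_i=\varepsilon R\,(\theta/(4n))^i$ for $0\leq i\leq n$.
Let $R$ be so large that $g_n\geq 2Kn$ and that runs of all sizes $s\geq g_n/2$ are available in the directions $\lambda_S$.
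We write $X$ for the current total sum.
Whenever no epoch is in progress, the player makes an arbitrary move if $F(X)<R$, and otherwise starts an \emph{epoch}.
Let $f\geq R$ be the value of $F(X)$ at that moment.
The epoch consists of stages $i=0,1,\dots$, and at the beginning of stage $i$ she computes
\begin{align}
 S_i &:= \{\mu\in\Lambda : \mu\cdot X>f-g_i\}.
\end{align}
If $S_i$ is empty, the epoch ends.
Otherwise she performs a run of size $g_i/2$ in direction $\lambda_{S_i}$.
If this run is long, the epoch ends with it, and if not, stage $i+1$ follows.

The set $S_0$ is non-empty, and it is contained in the set (\ref{eq:near}) with $x=X$ because $g_0\leq\varepsilon f$.
We show inductively that, at the beginning of stage $i$,
\begin{align}
 S_i\subseteq S_0, \qquad |S_i|\leq n-i, \qquad F(X)\leq f+2Ki.
 \label{eq:invariant}
\end{align}
In particular, $S_i$ is conflict-free and the runs occur only for $i<n$.
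During the run of stage $i$, Eq.~(\ref{eq:protect}) gives $\mu\cdot X\leq f+2K(i+1)$ for $\mu\in S_i$.
For $\mu\notin S_i$, property (a) gives $\mu\cdot X\leq f-g_i/2\leq f-g_{i+1}$.
If the run is not long, then by (c) some $\mu\in S_i$ ends with $\mu\cdot\Delta\leq-\theta g_i/(2n)=-2g_{i+1}$.
For this $\mu$,
\begin{align}
 \mu\cdot X &\leq f+2Kn-2g_{i+1} \leq f-g_{i+1}.
\end{align}
Thus $S_{i+1}\subsetneq S_i$, which proves Eq.~(\ref{eq:invariant}).

We conclude that $F(X)\leq f+2Kn$ throughout an epoch, and that an epoch without a long run ends with $F(X)<f$.
A move outside epochs ends with $F(X)<R+K$.
Therefore, if $\nu$ long runs have been completed by time $t$, then
\begin{align}
 F(X_t) &\leq R+K+2Kn(\nu+1).
\end{align}
If $k=\infty$, then $\nu=0$.
If $k<\infty$, each long run takes at least $\theta(g_n/2)^{k-1}$ rounds, which is a constant multiple of $R^{k-1}$, so $\nu=O(R)$ for $t\leq R^k$.
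In both cases $F(X_t)=O(R)$.
By Eq.~(\ref{eq:decomposition}), $X_t$ is within distance $K$ of $V$, where $F$ is a norm.
Hence $|X_t|=O(R)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:depth}]
(i) For $k=\infty$, we use Lemma \ref{lem:player} with $R=1$.
For $k<\infty$, we play consecutive periods $i=0,1,\dots$ of $2^{ik}$ rounds, restarting the strategy of Lemma \ref{lem:player} with $R=2^i$ in period $i$.
If round $T$ belongs to period $i$, then $T\geq 2^{(i-1)k}$ and $|X_T|\leq C2^{i+1}\leq 4CT^{1/k}$.

(ii) After each history, select one action to which the given strategy assigns positive probability.
Against the resulting pure strategy, apply Lemma \ref{lem:opponent} with $R=(T/(2C))^{1/k}$, where $T\geq 2C$.
This produces a sequence $y^{(1)},\dots,y^{(T)}$ and a play with $\max_{t\leq T}|X_t|>R$.
The play has positive probability when the given strategy faces this fixed sequence.
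\end{proof}

\subsection{Games of maximal depth}
Every exponent $1/2,1/3,\dots$ occurs on the line for some quantity controlled by a ZD strategy.
Let $L=2d-1$, and let $B(a,y)=w_a$ be independent of $y$, with
\begin{align}
 (w_1,\dots,w_L) &= (e_1,\ e_2,-e_1,\ e_3,-e_2,\ \dots,\ e_d,-e_{d-1}).
\end{align}
For $d\geq 2$, choosing the actions $1$ and $3$ with probability $1/2$ each is a ZD strategy, with $\psi(a)=-w_a$.
Let $H_d$ be the corresponding arena on the line.
A single loop with one non-zero weight has depth one, so $k(H_1)=1$.
For $d\geq 2$, the loops show that only positive multiples of $e_d$ can be blocking, and these are indeed blocking.
The critical arcs are those avoiding the action $2d-2$.
The subarenas are thus $H_{d-1}$ and the loop at the last action, and induction gives $k(H_d)=d$.
The best guaranteed error is of order $T^{1/d}$, and the bound $k\leq d$ for finite depth is attained.

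\section{Discussion}
\label{sec:discussion}
The closest earlier result is Proposition \ref{prop:Ueda}.
It supplies the upper bounds in the first row of Theorem \ref{thm:sparse}.
It is also the special case of Theorem \ref{thm:graph} in which $\Gamma$ is the line and $\overline{a},\underline{a}$ are its two ends.
The combinatorial content of Theorem \ref{thm:graph} is the existence of directed $s$-$t$ numberings \cite{CheRei1994}, and our contribution there is the link with ZD strategies.
Lemma \ref{lem:cone} is likewise close to the notion of a convex embedding \cite{LLW1988}.

Several known results say that two ingredients suffice for one relation: two actions \cite{McAHau2016,Ued2023}, two mixed actions \cite{DimMcA2025}, or two feedback modes \cite{Ued2026b}.
One might expect the number of ingredients to be bounded in terms of $d$ in general.
Proposition \ref{prop:edge} shows that this fails for actions and for transitions.
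In the game (\ref{eq:moment}), a finite automaton needs all $L$ actions already for $d=2$, and all $L(L-1)$ transitions for $d=4$.
We also note that a transition graph can be modeled by a stochastic game whose state is the previous action of player $j$.
For $d=1$, the question of whether a pure strategy can keep $X_T$ bounded is therefore covered by Ref.~\cite{Ued2026b}, and we claim no novelty for that case of Section \ref{sec:memory}.

Steering a vector average to a target goes back to Blackwell \cite{Bla1956}, and Theorem \ref{thm:depth} has close relatives in the theory of verification.
For integer weights, games in which one player must keep a vector sum bounded were solved by means of nested half-spaces in Ref.~\cite{JLS2015}.
Our recursion (\ref{eq:depth}) is modeled on the analysis by normal vectors of Br\'azdil et al.\ \cite{BCKNV2017}, who obtained termination times $\Theta(n^k)$ with $k\leq d$ for a class of vector addition systems without an opponent.
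Ajdar\'ow and Ku\v{c}era \cite{AjdKuc2021} classified polynomial termination times for games on such systems.
For integer-valued $B$, keeping $X_t$ in a box can be written as a game of this kind with $2d$ counters, so the appearance of integer degrees should be credited to this line of work.
Our proof treats real-valued $B$ against an opponent and gives the degree by the explicit formula (\ref{eq:depth}).
This formula is what turns the ZD equation into the bound $k\geq 2$.

\section{Concluding remarks}
\label{sec:conclusion}
For finite games without discounting, we have found how far the one-dimensional implementation of ZD strategies extends.
A number of transitions linear in $L$ suffices for up to three relations, and four relations may require all transitions.
On a prescribed graph, existence is a connectivity question for one relation and an $\exists\R$-complete question for two.
With unbounded memory, the line suffices for any number of relations, and for $d\geq 2$ the worst-case cumulative error is of order $\sqrt{T}$.

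Two questions are left open.
The first concerns the payoffs which remain attainable under an implementation, a point raised in Refs.~\cite{McAHau2016,Ued2023}.
For $d=2,3$, the strategies constructed in Theorem \ref{thm:sparse} satisfy Eq.~(\ref{eq:ZD}) at every action profile, but they never move from an extreme action to a non-extreme one.
We make no claim about the size of their feasible payoff regions, and it would be useful to know how many further transitions are needed to preserve a given region.

The second concerns randomization.
Theorem \ref{thm:depth} describes bounds which hold along every play, whereas Theorem \ref{thm:line} (ii) also covers expectations but only for particular games.
The two notions can differ.
In $H_d$ with $d\geq 2$, tossing a coin once and then repeating action $1$ or action $3$ forever gives $\E[X_T]=0$.
We do not know the optimal order of $|\E[X_T]|$ for a general game and graph.

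\begin{thebibliography}{99}

\bibitem{PreDys2012}
W. H. Press, F. J. Dyson, Iterated Prisoner's Dilemma contains strategies that dominate any evolutionary opponent, Proc. Natl. Acad. Sci. USA 109 (2012) 10409.

\bibitem{StePlo2013}
A. J. Stewart, J. B. Plotkin, From extortion to generosity, evolution in the Iterated Prisoner's Dilemma, Proc. Natl. Acad. Sci. USA 110 (2013) 15348.

\bibitem{Aki2016}
E. Akin, The iterated Prisoner's Dilemma: good strategies and their dynamics, in: Ergodic Theory, Advances in Dynamical Systems, De Gruyter, 2016, p. 77.

\bibitem{HWTN2014}
C. Hilbe, B. Wu, A. Traulsen, M. A. Nowak, Cooperation and control in multiplayer social dilemmas, Proc. Natl. Acad. Sci. USA 111 (2014) 16425.

\bibitem{McAHau2016}
A. McAvoy, C. Hauert, Autocratic strategies for iterated games with arbitrary action spaces, Proc. Natl. Acad. Sci. USA 113 (2016) 3573.

\bibitem{Ued2022}
M. Ueda, Necessary and sufficient condition for the existence of zero-determinant strategies in repeated games, J. Phys. Soc. Jpn. 91 (2022) 084801.

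\bibitem{DimMcA2025}
N. Dimou, A. McAvoy, Expectation-enforcing strategies for repeated games, arXiv:2511.19828 (2025).

\bibitem{Ued2026b}
M. Ueda, Feedback autocratic strategies in stochastic games, arXiv:2610.36683 (2026).

\bibitem{UedTan2020}
M. Ueda, T. Tanaka, Linear algebraic structure of zero-determinant strategies in repeated games, PLoS ONE 15 (2020) e0230973.

\bibitem{CheLi2023}
D. Cheng, C. Li, Design of zero-determinant strategies and its application to networked repeated games, arXiv:2311.07124 (2023).

\bibitem{Ued2023}
M. Ueda, On the implementation of zero-determinant strategies in repeated games, arXiv:2306.05597 (2023).

\bibitem{BCKNV2017}
T. Br\'azdil, K. Chatterjee, A. Ku\v{c}era, P. Novotn\'y, D. Velan, Efficient algorithms for checking fast termination in VASS, arXiv:1708.09253 (2017).

\bibitem{AjdKuc2021}
M. Ajdar\'ow, A. Ku\v{c}era, Deciding polynomial termination complexity for VASS programs, arXiv:2102.06889 (2021).

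\bibitem{Ued2026a}
M. Ueda, Performance of zero-determinant strategies in repeated games without discounting, arXiv:2610.02645 (2026).

\bibitem{Zie1995}
G. M. Ziegler, Lectures on Polytopes, Springer, 1995.

\bibitem{LipTar1979}
R. J. Lipton, R. E. Tarjan, A separator theorem for planar graphs, SIAM J. Appl. Math. 36 (1979) 177.

\bibitem{Ued2021}
M. Ueda, Tit-for-Tat strategy as a deformed zero-determinant strategy in repeated games, J. Phys. Soc. Jpn. 90 (2021) 025002.

\bibitem{LLW1988}
N. Linial, L. Lov\'asz, A. Wigderson, Rubber bands, convex embeddings and graph connectivity, Combinatorica 8 (1988) 91.

\bibitem{CheRei1994}
J. Cheriyan, J. H. Reif, Directed $s$-$t$ numberings, rubber bands, and testing digraph $k$-vertex connectivity, Combinatorica 14 (1994) 435.

\bibitem{Mne1988}
N. E. Mn\"ev, The universality theorems on the classification problem of configuration varieties and convex polytopes varieties, in: Topology and Geometry, Rohlin Seminar, Lecture Notes in Math. 1346, Springer, 1988, p. 527.

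\bibitem{Sho1991}
P. W. Shor, Stretchability of pseudolines is NP-hard, in: Applied Geometry and Discrete Mathematics, DIMACS Ser. Discrete Math. Theoret. Comput. Sci. 4, AMS, 1991, p. 531.

\bibitem{Mat2014}
J. Matou\v{s}ek, Intersection graphs of segments and $\exists\R$, arXiv:1406.2636 (2014).

\bibitem{Bla1956}
D. Blackwell, An analog of the minimax theorem for vector payoffs, Pacific J. Math. 6 (1956) 1.

\bibitem{JLS2015}
M. Jurdzi\'nski, R. Lazi\'c, S. Schmitz, Fixed-dimensional energy games are in pseudo-polynomial time, arXiv:1502.06875 (2015).

\end{thebibliography}

\end{document}
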